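# Incrementally Closing Octagons in Output-Sensitive Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chawdhary, Robbins and King showed how to add an octagonal constraint to a closed difference bound matrix over $n$ variables in $\Theta(n^2)$ time. We show that for every $\varepsilon>0$ there is a $\delta>0$ such that, after one initialisation costing $O(n^{2+\varepsilon})$, each constraint of an online sequence can be added in worst-case time $O(n^{2-\delta}+n^{\varepsilon}\Delta)$, where $\Delta$ is the number of entries of the closed matrix that change. The closed matrix is stored explicitly, and any entry of its strong or tight closure is available in constant time. The algorithm is randomised and succeeds with high probability on sequences of polynomial length. Constants are arbitrary, and arithmetic on them is charged unit cost. The improvement is asymptotic: $\delta$ is very small and we make no claim of practicality.

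## 1 Introduction

The promise of an incremental algorithm is that a small change should need little work. The promise is hard to keep when most of the effort goes into finding out where the change is. Closure in the octagon abstract domain [19] is a case in point.

An octagon is described by inequalities $\pm x_i\pm x_j\le d$ and is stored as a difference bound matrix (DBM). Closure makes the implied inequalities explicit, so that entailment, projection and join can work entry by entry. Program analysers and constraint solvers often add a single inequality to a closed DBM and then need closure again. The main theorem of Chawdhary, Robbins and King [11] is that one quadratic pass suffices. They extend it to strong closure, to integer closure and to in-place update.

One inequality can change quadratically many entries, so no algorithm that keeps the matrix up to date is always faster. But the quadratic pass costs the same whether it changes $n$ entries, $n^{1.99}$ entries or all of them. We show that the number of changes is the only obstacle to a polynomial improvement. For any fixed $\eta>0$, after a near-quadratic initialisation and with high probability, every update that changes at most $n^{2-\eta}$ entries can be performed in truly subquadratic time, that is, with an exponent below 2.

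### 1.1 Contributions

- We give a randomised algorithm that produces, in place, the same closed DBM as that of [11]. After an $O(n^{2+\varepsilon})$ initialisation it takes $O(n^{2-\delta}+n^\varepsilon\Delta)$ unit-cost steps for an update that changes $\Delta$ entries (Theorem 4.1). The bound is not amortised, and nothing is assumed about sparsity, the size of the constants or future constraints. Entries of the strong and tight closures can be read in constant time (Corollary 4.1).
- We show that two $n\times n$ matrices can be preprocessed, with randomisation, in near-quadratic time so that any row of their max-plus product can then be found in truly subquadratic time (Theorem 5.1).
- Both results rest on a deterministic structure for inner products between two lists of $n$ short vectors in characteristic two. It is built in near-linear time (Theorem 6.1).

Section 2 discusses earlier work and Section 3 fixes notation. Section 4 presents the closure algorithm. Sections 5 and 6 supply the two data structures, and Section 7 concludes. Proofs are in Appendix A, except for that of Lemma 6.4, which carries the central idea.

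## 2 Related Work

Miné [19] introduced the octagon domain and strong closure. Bagnara, Hill and Zaffanella [7] showed that strengthening and tightening can both be postponed until after shortest-path closure. Jourdan [16] avoids storing strengthened entries, and so do we. The incremental algorithms of [11] are quadratic. Schutt and Stuckey [23] check satisfiability and implication incrementally in $O(m+n\log n+p)$ time, for $m$ constraints and $p$ candidate implications. This is quadratic on dense systems.

Incremental closure is also an instance of maintaining all-pairs shortest paths (APSP) under edge insertion. Ausiello et al. [6] and Ramalingam and Reps [22] confine the search to the neighbourhood of the changed entries, but in a dense graph one changed entry can have $\Theta(n)$ neighbours. Demetrescu and Italiano [13] also allow deletions, in near-quadratic amortised time. We know of no earlier truly subquadratic bound for an explicit matrix with arbitrary weights, even for $\Delta=O(n)$. Proposition 4.1 shows that such a bound yields a truly subcubic algorithm for a problem equivalent to APSP.

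The first truly subcubic APSP algorithm is due to Alman and Vassilevska Williams [3]. It can be used to absorb constraints in batches, but the matrix is then out of date between batches. Their main tool preprocesses a thin product with $n^2$ entries in slightly less than $n^2$ time and then returns single entries quickly. Alman, Nogler and Vassilevska Williams [2] extend this to thicker products. That preprocessing is too slow here, since a DBM can be entirely rewritten within a few updates. Theorem 6.1 lowers it to $n^{1+\zeta}$ for any $\zeta>0$. In exchange the product must be thinner, and each row that is used needs a sublinear set-up.

Several ingredients are borrowed.

- Section 5 uses Fredman's trick [15] with random pivots, in the spirit of Chan, Vassilevska Williams and Xu [10].
- The degree argument of Lemma 6.4 descends from Croot, Lev and Pach [12] and Dvir and Edelman [14]. Superimposing many answers, and cancelling the interference from a small part of the data, is suggested by induced matchings [4] and coded caching [18].
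- Lemmas 6.1 and 6.3 are known [5, 20, 24] and [1, 17]. We include proofs of the forms that we need.
- Lemma 6.2 applies the strategy of [3] to another identity, which is modelled on interference alignment [9].
- Rebuilding in the background is standard [21].

## 3 Preliminaries

### 3.1 Octagons and Closure

Put $x'_{2i}=x_i$ and $x'_{2i+1}=-x_i$, and let $\bar\imath=i\text{ xor }1$. A DBM $\mathbf m$ is a $2n\times2n$ matrix over $\mathbb Q\cup\{\infty\}$ that represents the inequalities $x'_i-x'_j\le\mathbf m_{i,j}$. We also regard it as a weighted digraph. An octagonal constraint $x'_a-x'_b\le d$ contributes the edges $(a,b)$ and $(\bar b,\bar a)$, each of weight $d$.

**Definition 3.1.** A DBM $\mathbf m$ is

- *coherent* if $\mathbf m_{i,j}=\mathbf m_{\bar\jmath,\bar\imath}$ for all $i,j$;
- *consistent* if $\mathbf m_{i,i}\ge0$ for all $i$;
- *closed* if $\mathbf m_{i,i}=0$ and $\mathbf m_{i,j}\le\mathbf m_{i,k}+\mathbf m_{k,j}$ for all $i,j,k$;
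- *strongly closed* if it is closed and $\mathbf m_{i,j}\le(\mathbf m_{i,\bar\imath}+\mathbf m_{\bar\jmath,j})/2$ for all $i,j$;
- *tightly closed* if it is strongly closed and every finite $\mathbf m_{i,\bar\imath}$ is even.

### 3.2 Cost Model

We use a RAM with $\Theta(\log n)$-bit words. As in the operation counts of [11], an operation on constants has unit cost. Constants are only added, subtracted and compared, and halved or rounded when strengthened entries are read.

The notation $\tilde O$ hides factors polylogarithmic in $n$. These cover arithmetic in finite fields of characteristic two and size $n^{O(1)}$. Exponents such as $\varepsilon$ are fixed, hidden constants may depend on them, and $n$ is sufficiently large. We repeatedly use the fact that a Kronecker product of square matrices of constant order can be applied to an array in quasi-linear time, one factor at a time.

## 4 Incremental Closure

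### 4.1 Classical Incremental Closure

For a closed DBM $\mathbf m$ and a constraint $o=(x'_a-x'_b\le d)$, the algorithm $\mathrm{IncClose}(\mathbf m,o)$ of [11] computes, for all $i,j$,

$$
\min\left(\begin{array}{l}
\mathbf m_{i,j},\quad \mathbf m_{i,a}+d+\mathbf m_{b,j},\quad \mathbf m_{i,\bar b}+d+\mathbf m_{\bar a,j},\\
\mathbf m_{i,\bar b}+2d+\mathbf m_{\bar a,a}+\mathbf m_{b,j},\quad \mathbf m_{i,a}+2d+\mathbf m_{b,\bar b}+\mathbf m_{\bar a,j}
\end{array}\right).
$$

By [11, Lemma 4.1 and Theorem 4.1], the result is consistent exactly when

$$
\mathbf m_{b,a}+d\ge0,\qquad \mathbf m_{\bar a,\bar b}+d\ge0,\qquad \mathbf m_{\bar a,a}+\mathbf m_{b,\bar b}+2d\ge0, \tag{1}
$$

and it is then closed. In that case its entries are lengths of walks and it respects every edge, so it is the shortest-path matrix of $\mathbf m$ with the two edges added. It is coherent if $\mathbf m$ is.

We may therefore test (1) and then insert the two edges in turn. Inserting the edge $(a,b)$ replaces each $\mathbf m_{i,j}$ by $\min(\mathbf m_{i,j},\mathbf m_{i,a}+d+\mathbf m_{b,j})$. We call $a$ the *tail* of the insertion.

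### 4.2 Output-Sensitive Incremental Closure

To locate the entries that change, we compare $\mathbf m$ with a *snapshot* $M$, which is an earlier closed value of $\mathbf m$.

**Lemma 4.1.** Suppose the closed DBM $\mathbf m$ is obtained from $M$ by insertions whose tails lie in $T$. Then
$$\mathbf m_{i,j}=\min\Big(M_{i,j},\ \min_{t\in T}(M_{i,t}+\mathbf m_{t,j})\Big).$$

Thus entry $(i,j)$ differs from the snapshot exactly when some $\mathbf m_{t,j}$ has dropped below $M_{i,j}-M_{i,t}$. This threshold depends only on the snapshot.

To handle infinities, let $\Omega$ be a symbolic value larger than all rationals. Formally, we work in $\mathbb Z\times\mathbb Q$ ordered lexicographically. Put $A_{t,i}=-M_{i,t}$, or $-2\Omega$ if $M_{i,t}=\infty$. Put $B_{i,j}=M_{i,j}$, or $\Omega$ if $M_{i,j}=\infty$. For finite $e$,

$$
M_{i,t}+e<M_{i,j}\iff e<A_{t,i}+B_{i,j}. \tag{2}
$$

Partition the rows into blocks $I$ of size at most $g$, and define the *block maxima*
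$$\mu(t,I,j)=\max_{i\in I}\,(A_{t,i}+B_{i,j}).$$
For each $t\in T$ and each $j$, let $\mathrm{List}(t,j)$ hold the blocks in decreasing order of $\mu(t,I,j)$. Figure 1 uses these lists to skip the blocks that still agree with the snapshot.

```
function Insert(m, a, b, d)
    add a to T and compute List(a, j) for all j
    for all i:  u[i] ← m[i,a] + d;  v[i] ← m[b,i]
    for t ∈ T and all j
        e ← min(m[t,j], u[t] + v[j])
        for I in List(t, j), while e is finite and e < μ(t, I, j)
            for i ∈ I:  m[i,j] ← min(m[i,j], u[i] + v[j])

function BlockClose(m, x'_a − x'_b ≤ d)
    if (1) fails then return false
    Insert(m, a, b, d);  Insert(m, b xor 1, a xor 1, d)
    return m
```
**Fig. 1.** Output-sensitive incremental closure

**Lemma 4.2.** Suppose that $\mathbf m$ and $T$ are as in Lemma 4.1, that the lists are correct, and that the new edge creates no negative cycle. Then Insert performs the insertion correctly. Apart from computing the new lists it takes $O(|T|(n+gS))$ time, where $S$ is the number of entries in which the result differs from $M$.

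The snapshot must be renewed often to keep $|T|$ and $S$ small. We therefore need to preprocess it in near-quadratic time, without knowing the future tails, and still obtain the lists of any tail in subquadratic time. Theorem 5.1 does this. Renewing snapshots on the schedule of Section A.1 gives the main result.

**Theorem 4.1 (Correctness and cost of BlockClose).** For every $\varepsilon>0$ there is a $\delta>0$ such that the following holds for every $c>0$. Given a closed, coherent DBM over $n$ variables, BlockClose can be initialised in $O(n^{2+\varepsilon})$ time. Let constraints then arrive online, possibly chosen adaptively. With probability at least $1-\ell n^{-c}$, each constraint $o$ among the first $\ell$ is handled as follows.

- If $\mathrm{IncClose}(\mathbf m,o)$ is inconsistent, this is reported in constant time and $\mathbf m$ is unchanged.
- Otherwise $\mathbf m$ is overwritten with $\mathrm{IncClose}(\mathbf m,o)$ in time $O(n^{2-\delta}+n^\varepsilon\Delta)$, where $\Delta$ is the number of entries that this update changes.

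### 4.3 Strong and Tight Closure

Let $\mathbf m$ be closed and coherent. By [7], restated as [11, Theorems 5.1 and 6.1], its strong closure has entries
$$\min\big(\mathbf m_{i,j},\ (\mathbf m_{i,\bar\imath}+\mathbf m_{\bar\jmath,j})/2\big).$$
If $\mathbf m$ is an integer DBM, the matrix with entries
$$\min\big(\mathbf m_{i,j},\ \lfloor\mathbf m_{i,\bar\imath}/2\rfloor+\lfloor\mathbf m_{\bar\jmath,j}/2\rfloor\big)$$
has the same integer solutions and is either tightly closed or inconsistent. Each expression reads three entries of $\mathbf m$, so the following is immediate.

**Corollary 4.1.** With the bounds and probability of Theorem 4.1, any entry of the strong closure can be read in constant time after each update. For integer constants, the same holds for the tight closure, and integer satisfiability is decided in $O(n)$ further time.

Here $\Delta$ still counts changes to the closed matrix. The strengthened matrix is not stored.

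### 4.4 Hardness of Small Updates

Deciding whether three $n\times n$ integer matrices satisfy $A_{i,k}+B_{k,j}<C_{i,j}$ for some $i,j,k$ is the negative triangle problem. It is equivalent to APSP under subcubic reductions [25]. The next proposition suggests why the remaining sections need algebra.

**Proposition 4.1.** Let $0<\delta\le1$. Suppose an algorithm maintains the closed DBM explicitly, is initialised in $O(n^{3-\delta})$ time, and takes $O(n^{2-\delta})$ time whenever $\Delta\le2n$. Then the negative triangle problem can be solved in $O(n^{3-\delta})$ time.

## 5 Block Maxima

Within a block, say that $i$ *beats* $\pi$ at $(t,j)$ if $A_{t,i}+B_{i,j}>A_{t,\pi}+B_{\pi,j}$. Equivalently [15],

$$
B_{\pi,j}-B_{i,j}<A_{t,i}-A_{t,\pi}. \tag{3}
$$

The best of a few random pivots $\pi$ is beaten by few indices. Since (3) separates $t$ from $j$, a single inner product can test whether a whole segment of the block contains such an index. One vector in this product depends only on $t$, and the other does not depend on $t$. This is the setting of Theorem 6.1.

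**Theorem 5.1.** For every $\zeta\in(0,1/10]$ there is a $\delta>0$ such that the following holds for every $c>0$. Let $A,B$ be $n\times n$ matrices over a totally ordered abelian group with unit-cost operations. In $O(n^{2+2\zeta})$ time, a randomised algorithm partitions the indices $i$ into blocks of size at most $n^\zeta$ and builds a structure that, given $t$, returns $\mu(t,I,j)$ for all $I$ and $j$ in $O(n^{2-\delta})$ time. With probability at least $1-n^{-c}$ the answers are correct for every $t$.

Maximising over the blocks gives row $t$ of the max-plus product.

## 6 Inner Products

**Theorem 6.1.** For every $\zeta\in(0,1)$ there are $\gamma\in(0,\zeta]$, $\delta>0$ and a power of two $C$ with the following property. Let $\mathbb F\supseteq\mathbb F_C$ be a field with $n\le|\mathbb F|\le n^{O(1)}$. Let $x_1,\dots,x_n,y_1,\dots,y_n\in\mathbb F^D$, where $D\le n^\gamma$. After deterministic preprocessing in $O(n^{1+\zeta})$ time, any index $h$ can be *selected* in $O(n^{1-\delta})$ time. Once $h$ is selected, $\langle x_h,y_o\rangle$ can be returned for any $o$ in $O(n^{\gamma/60})$ time.

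### 6.1 Tools from Linear Algebra

The first two lemmas concern the product of a $q\times q'$ matrix and a $q'\times q''$ matrix, where $q'\le q^{1-\sigma}$ and $q''\ge q^\kappa$. In Lemma 6.1 it is essential that $\kappa$ does not depend on $\eta$.

**Lemma 6.1.** For every $\sigma\in(0,1)$ there is a $\kappa$ such that, for every $\eta>0$, the product can be computed with $O(q^{1+\eta}q'')$ operations over any field of characteristic two.

**Lemma 6.2.** For all $\sigma,\theta\in(0,1)$ there are $\kappa$ and $\nu>0$ such that, over any sufficiently large field, after $O(q^{1-\nu}q'')$ operations any entry of the product can be computed with $O(q^\theta)$ operations.

**Lemma 6.3.** For all $C\ge2$ and $\alpha>0$ there is a $\nu>0$ such that the following holds for large $k$ and $Q=C^k$. Any Kronecker product of $k$ matrices of order $C$ can be written, with $O(Q^3)$ operations, as $S+UV$, where $S$ has at most $Q^\alpha$ non-zero entries in each row and $V$ has at most $Q^{1-\nu}$ rows.

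We also use Hoeffding's inequality. For uniform $e\in\{0,\dots,C-1\}^k$ with coordinate sum $|e|$,

$$
\Pr\big[\,\big||e|-k(C-1)/2\big|\ge\eta k\,\big]\le2\exp(-2\eta^2k/C^2). \tag{4}
$$

### 6.2 Encoding the Vectors

Choose constants in the following order.

1. Take $\beta\le\zeta/10$ with $1/\beta$ an integer. Put $C=2^{3/\beta^2}$, $s=C^{1-\beta}$ and $\sigma=\beta^2/(2C^2\ln C)$.
2. Take $\theta\le\sigma/200$ with $1/\theta$ an integer.
3. Take an integer $\kappa\ge3$ that is at least the constant of Lemma 6.2 for $(\sigma,\theta)$ and at least twice the constant of Lemma 6.1 for $\sigma/4$.
4. Put $L=(\kappa+3)/\beta$ and $\gamma=\sigma/(L+\kappa)$.

Let $k$ be the least multiple of $1/\theta$ for which $q=C^k$ satisfies $q^{L+\kappa}\ge n$. Put
$$N=q^L,\qquad R=q^{L+\kappa}=\Theta(n),\qquad\tau=2\beta Lk.$$
Then $D\le q^\sigma$, $q^{\kappa+3}=N^\beta$ and $2^{Lk}\le N^\beta$. Call a cost *small* if it is $O(R^{1-\nu})$ for some constant $\nu>0$.

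Take variables $w_1,\dots,w_{Lk}$, divided into $L$ *groups* of $k$. An *array* is a list of $q^\kappa$ polynomials of degree less than $C$ in each variable. Its $R$ coefficients lie along $L$ axes of length $q$, one for each group, and one axis of length $q^\kappa$. Operations on polynomials are applied to each member of the list.

For $j\le D$, let $Y_j$ be the array whose $o$-th coefficient is $y_o[j]$, padded with zeros. The inner products with $x_h$ are then the entries of
$$Y^*=\sum_jx_h[j]\,Y_j .$$

Fix $P\subseteq\mathbb F$ with $|P|=s$. The grid $P^{Lk}$ has $N^{1-\beta}$ points, and a Hamming ball of radius $2\tau$ in it has at most $2^{Lk}s^{2\tau}\le N^{5\beta}$ points. Greedy selection therefore finds, in $\tilde O(N)$ time, $H=\lfloor N^{1-6\beta}\rfloor$ points $p_1,\dots,p_H$ at pairwise distance more than $2\tau$.

We treat the vectors $x_h$ in independent batches of at most $H$. For one batch, let $X_j$ be the polynomial of degree less than $s$ in each variable that equals $x_h[j]$ at all grid points within distance $\tau$ of $p_h$, for every $h$, and is zero on the rest of the grid. The whole batch is superimposed in a single list of polynomials,
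$$\widehat Z=\sum_jX_jY_j .$$

### 6.3 Selecting a Vector

Fix $h$, and write $p=p_h$ and $t_\ell=w_\ell-p[\ell]$. Since $C$ is a power of the characteristic,
$$\mathcal R_p:=\mathbb F[w]/(w_\ell^C-p[\ell]^C)_\ell=\mathbb F[t]/(t_\ell^C)_\ell .$$
From now on products are taken in $\mathcal R_p$. Let $Z$ be the array obtained by reducing $\widehat Z$ in this ring. Entries of arrays always refer to the monomials in $w$.

An exponent vector $e\in\{0,\dots,C-1\}^k$ of one group is *typical* if $\big||e|-k(C-1)/2\big|<\beta k$. By (4), at most $2q^{1-4\sigma}\le q^{1-2\sigma}$ vectors are atypical. Define two linear maps along the axis of group $i$.

- $V_i$ rewrites the group in the variables $t$ and keeps only the atypical coefficients.
- $U_i$ pads such coefficients with zeros and rewrites the group in the variables $w$.

Both depend only on the coordinates of $p$ in group $i$. Put $\Pi_i=1-U_iV_i$, $\Pi_{<i}=\Pi_1\cdots\Pi_{i-1}$ and $\Pi=\Pi_1\cdots\Pi_L$. Thus $\Pi$ keeps the monomials in $t$ that are typical in every group. Maps on different axes commute, so telescoping gives

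$$
1-\Pi=\sum_iU_i\,\Pi_{<i}V_i. \tag{5}
$$

On typical monomials, the other vectors of the batch cause no interference.

**Lemma 6.4.** For every $G\in\mathcal R_p$ and every $j$, we have $\Pi(X_j\cdot\Pi G)=x_h[j]\,\Pi G$.

*Proof.* Expand $X_j-x_h[j]$ in the Lagrange basis of $P^{Lk}$. Only points $p'$ at distance more than $\tau$ from $p$ have non-zero coefficients. The basis polynomial of $p'$ is divisible by $t_\ell$ whenever $p'[\ell]\ne p[\ell]$. Hence every monomial of $X_j-x_h[j]$ has total degree more than $\tau$ in $t$.

The total degrees of two monomials kept by $\Pi$ differ by less than $2\beta kL=\tau$. In $\mathcal R_p$, a product of monomials in $t$ is either their ordinary product or zero. So $(X_j-x_h[j])\cdot\Pi G$ contains no monomial kept by $\Pi$. ∎

Put $E=\sum_jX_j\cdot(1-\Pi)Y_j$. Then $Z-E=\sum_jX_j\cdot\Pi Y_j$, and the lemma gives $\Pi(Z-E)=\Pi Y^*$. With (5),

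$$
Y^*=Z-E+\sum_iU_i\,\Pi_{<i}V_i\,(Y^*-Z+E). \tag{6}
$$

This is not circular, because $V_iY^*=\sum_jx_h[j]\,V_iY_j$ is small enough to compute directly. It remains to evaluate single entries of (6) without writing down a whole array. The next lemma deals with $Z$. Its point is that most entries of $Z$ depend on few coordinates of $p$.

**Lemma 6.5.** A polynomial in $k'\le Lk$ variables, of degree less than $C+s$ in each, can be preprocessed in $\tilde O(C^{(1+\beta)k'})$ time so that the following holds. Given $p\in P^{k'}$, after $\tilde O((3C/8)^{k'})$ time any coefficient of its remainder modulo $(w_\ell^C-p[\ell]^C)_\ell$ is available in $\tilde O(1)$ time.

The other terms are built from arrays of the following kind.

**Definition 6.1.** An array is *thin along group $i$* if, for every choice of indices on the other $L-1$ groups, the resulting $q\times q^\kappa$ matrix is given as a product of two matrices with inner dimension at most $q^{1-\sigma}$.

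**Lemma 6.6.** Let $z$ be thin along some group, and let $K$ be a Kronecker product of matrices of order $C$, one for each variable.

(a) If $V$ acts on one group and has at most $q^{1-\nu}$ rows, for a constant $\nu>0$, then $VKz$ can be written down at small cost.

(b) After a computation of small cost, any entry of $Kz$ is available in $\tilde O(q^{2\theta})$ time.

Section A.4 writes $E$ as a sum of $O(\log n)$ terms of the form $Kz$, and so completes the proof of Theorem 6.1.

## 7 Concluding Discussion

A full pass over the DBM is not inherent in incremental closure. With randomisation and a near-quadratic initialisation, a truly subquadratic number of changes can be located and written in truly subquadratic time. Errors are one-sided: every value written is the length of a walk, so even an unlucky run records only valid inequalities.

The result has limits. The saving $\delta$ is tiny and the hidden constants are enormous, so IncClose remains the algorithm to implement. IncClose is also faster for an isolated update, and its bound is better when $\Delta$ is close to $n^2$. We treat only the addition of constraints, so an operation such as join requires a new initialisation. We leave open whether the factor $n^\varepsilon$ and the randomisation can be removed.

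## A Proof Appendix

### A.1 Proofs for Incremental Closure

*Proof (for Lemma 4.1).* Every finite term on the right is the length of a walk from $i$ to $j$. Conversely, take a shortest such walk. If it uses no inserted edge, its length is at least $M_{i,j}$. Otherwise let $t$ be the tail of its first inserted edge. The part before that edge has length at least $M_{i,t}$, and the remainder has length at least $\mathbf m_{t,j}$. ∎

*Proof (for Lemma 4.2).* Let $\mathbf m'_{i,j}=\min(\mathbf m_{i,j},u[i]+v[j])$ be the required result. Since $u$ and $v$ are copies, every write stores the correct value, and $e=\mathbf m'_{t,j}$ whether or not that entry has already been written.

If $\mathbf m'_{i,j}<\mathbf m_{i,j}$ then $\mathbf m'_{i,j}<M_{i,j}$. By Lemma 4.1, some $t\in T$ has $M_{i,t}+\mathbf m'_{t,j}<M_{i,j}$. By (2) the block of $i$ is visited for this $t$ and $j$, so the entry is written.

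Conversely, if $(I,j)$ is visited for $t$, then some $i\in I$ has $\mathbf m'_{i,j}\le M_{i,t}+\mathbf m'_{t,j}<M_{i,j}$. Each $t$ therefore visits at most $S$ pairs $(I,j)$, at cost $O(g)$ each. ∎

*Proof (for Theorem 4.1).* Assume $\varepsilon\le1/2$. Put $\zeta=\varepsilon/8$ and $W=n^{2-5\zeta}$, and let $\delta_1$ be the saving in Theorem 5.1. Entries only decrease, so each of the two insertions of an update changes $\Delta'\le\Delta$ entries. It suffices to bound the cost of one insertion.

An *index* consists of the structure of Theorem 5.1 for a snapshot, together with the lists of all tails inserted since that snapshot. Building the structure takes at most $b_0=O(n^{2+2\zeta})$ steps. Computing and sorting the lists of one tail takes at most $b_1=\tilde O(n^{2-\delta_1})$ steps. Initialisation builds an index for the initial DBM and starts the first phase.

*Schedule.* Give an insertion the weight $\omega=n^{2-8\zeta}+\Delta'$. A *phase* ends as soon as its total weight reaches $W$, so it contains $O(n^{3\zeta})$ insertions.

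At the start of each phase we take a snapshot and begin a new index in the background. No immediate copying is needed. When an entry is first overwritten in a phase, its old value is saved with the phase number, so the snapshot remains readable in constant time throughout the phase.

The background queue initially holds the $b_0$ steps of construction. After an insertion of weight $\omega$, we append the job of computing the lists of its tail, and run the queue for $b_1+\lceil\omega b_0/W\rceil$ steps. By induction, once the phase has accumulated weight $W'$, at most $\max(0,b_0(1-W'/W))$ steps are outstanding. The new index is thus complete at the end of the phase, and it replaces the one in use.

There is one exception. After an insertion with $\Delta'>W$, we discard both indices and initialise afresh. This costs $O(b_0)=O(n^{7\zeta}\Delta')$.

*Cost.* A completed phase has weight at most $3W$. The snapshot in use dates from the start of the current phase or the previous one. So in Lemma 4.2 we have $|T|=O(n^{3\zeta})$, $g=O(n^\zeta)$ and $S\le4W+\Delta'$. Including background work, the insertion costs
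$$
O\big(b_1+n^{1+3\zeta}+n^{4\zeta}(W+\Delta')+n^{7\zeta}\omega\big)
=\tilde O(n^{2-\delta_1})+O(n^{2-\zeta}+n^{7\zeta}\Delta').
$$
Take $\delta=\min(\delta_1/2,\zeta)$.

*Probability.* The first $\ell$ constraints start $O(\ell)$ indices. Each uses fresh random bits, drawn after its snapshot is fixed. Apply Theorem 5.1 with $c+1$ in place of $c$. Conditional on the history, an index is then correct for all tails simultaneously, except with probability $n^{-c-1}$. A union bound completes the proof, including for adaptively chosen constraints. ∎

*Proof (for Proposition 4.1).* Take $4n$ variables $u_i,v_k,v'_k,w_j$ and the constraints
$$u_i-v_k\le A_{i,k},\qquad v'_k-w_j\le B_{k,j},\qquad u_i-w_j\le C_{i,j}.$$
No path has two edges, so the DBM with zero diagonal is closed. Add $v_k-v'_k\le0$ for $k=1,\dots,n$.

If there is no negative triangle, update $k$ changes only the bounds on $v_k-v'_k$, $u_i-v'_k$ and $v_k-w_j$. These are $4n+2$ entries, at most twice the number of variables. So if an update exceeds its time bound, we stop and report a triangle. Otherwise, a triangle exists exactly when the final bound on some $u_i-w_j$ is below $C_{i,j}$. ∎

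### A.2 Proof for Block Maxima

*Proof (for Theorem 5.1).* Let $\gamma,\delta_1$ be given by Theorem 6.1 for $\zeta$, and choose an admissible field with $|\mathbb F|\ge n^{c+5}$. Let $r$ be the largest power of two not exceeding $n^{\gamma/7}$, and put $g=r^2$. Let $f$ be the largest power of two not exceeding $\min(r^{1/4},n^{\delta_1/2})$.

Use blocks of size $g$, filling the last with repeated indices. Break ties by appending to $B_{i,j}$ the position of $i$ in its block, as a least significant lexicographic component. Each block $I$ is treated separately.

*Preprocessing.* Choose pivots $\pi_1,\dots,\pi_r\in I$ and scalars $\rho_i\in\mathbb F$ for $i\in I$, all uniformly and independently. Cut $I$ into $rf$ *segments* of length $r/f$. For each pair $(k,i)\in\{1,\dots,r\}\times I$, sort the columns $j$ by $B_{\pi_k,j}-B_{i,j}$. Cut this list into at most $g^2$ *buckets* of at most $\lceil n/g^2\rceil$ consecutive columns.

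By (3), for fixed $t$ the columns at which $i$ beats $\pi_k$ form a prefix of the list. Its boundary splits at most one bucket. Call $j$ *exceptional* for $t$ if it lies in a split bucket for some $(k,i)$. There are at most $rg\lceil n/g^2\rceil=O(n/r)$ exceptional columns.

Define vectors with coordinates $(k,i,b)$, where $b$ is a bucket of the list for $(k,i)$. Their dimension is at most $r^7\le n^\gamma$.

- The vector $x_t$ has 1 at $(k,i,b)$ if all of $b$ lies in the prefix, and 0 otherwise.
- For a column $j$, a pivot number $k$ and a segment $J$, the vector $y_{j,k,J}$ has $\rho_i$ at $(k,i,b)$ whenever $i\in J$ and $j\in b$. Its other coordinates are 0.

If $j$ is not exceptional for $t$, then

$$
\langle x_t,y_{j,k,J}\rangle=\sum\{\rho_i: i\in J\text{ beats }\pi_k\text{ at }(t,j)\}. \tag{7}
$$

There are $n'=ngf\le n^{1+\zeta/3}$ vectors $y$. Pad the list of vectors $x$ to this length and apply Theorem 6.1. Including sorting and forming the vectors, this costs $O(n'^{\,1+\zeta})$ per block. The total is $O(n^2f\,n'^{\,\zeta})=O(n^{2+2\zeta})$.

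*Query.* Selecting $t$ costs $O(n'n^{-\delta_1})=O(ng/f)$. Find the exceptional columns by binary search and treat them directly, in $O(ng/r)$ time.

For each other column, find the best pivot $\pi_k$ in $O(r)$ time and evaluate (7) for all $rf$ segments. One evaluation costs $O(n^{\gamma/30})=O(r^{1/4})$, so together they cost $O(r^{3/2})=O(g/f)$. Scan the segments with a non-zero result, stopping after $\lceil\lambda r\rceil$ of them, where $\lambda=(c+4)\ln n$. Return the largest value seen, including that of $\pi_k$. The scan costs $\tilde O(g/f)$.

Over all columns and blocks the time is $\tilde O(n^2/f)$, and $f=n^{\Omega(1)}$.

*Correctness.* An answer can be wrong in only two ways. First, no pivot may be among the $\lceil\lambda r\rceil$ best indices of the block. For a given $(t,I,j)$ this has probability at most $(1-\lambda/r)^r\le n^{-c-4}$, and there are at most $n^3$ such triples. Second, a non-empty sum (7) may vanish. This has probability $1/|\mathbb F|$, and there are at most $n^4$ such sums. The total failure probability is at most $2n^{-c-1}\le n^{-c}$. ∎

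### A.3 Proofs for the Tools from Linear Algebra

*Proof (for Lemma 6.1).* This is a case of the rectangular bounds of [5, 24]. We derive it from the separation construction of [20]. Write $\langle u,v,w\rangle$ for the product of a $u\times v$ and a $v\times w$ matrix. Exponents of matrix multiplication are unchanged by field extension, so we work over $\overline{\mathbb F}_2$.

Let $\Lambda=\overline{\mathbb F}_2[w_{ij}:i,j\le a]/(w_{ij}^2)$, of dimension $c=2^{a^2}$. Its multiplication has border rank at most $c$, being a tensor power of multiplication modulo $w^2$. In characteristic two, $\partial_{ij}=\partial/\partial w_{ij}$ is a derivation of $\Lambda$. For scalars $\alpha,A_{ij}$ and elements $B_1,\dots,B_a\in\Lambda$, put $\phi=\alpha+\epsilon\sum A_{ij}w_{ij}$, where $\epsilon$ is an indeterminate. Then
$$
\phi B_j=\alpha B_j+O(\epsilon),\qquad
\sum_j\partial_{ij}(\phi B_j)-\phi\sum_j\partial_{ij}B_j=\epsilon\sum_jA_{ij}B_j .
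$$
These identities use $2a$ multiplications in $\Lambda$. So the bilinear map $((\alpha,A),B)\mapsto(\alpha B,AB)$, where $B$ is $a\times c$, has border rank at most $2ac$.

In its $2k$-th tensor power, keep the $M=\binom{2k}k$ blocks that use $A$ in exactly $k$ factors. This leaves a trilinear form $\sum_{h=1}^MT_h(A_h,B,Z_h)$. The variable sets $A_h$ are disjoint, as are the sets $Z_h$, and each $T_h$ is isomorphic to $\langle a^k,a^k,a^kc^{2k}\rangle$.

Let $\xi$ be a primitive root of unity of odd order $Q=4M+1$. Add up $Q$ copies of the form, making in copy $r$ the substitutions
$$
A_h\mapsto\sum_u\xi^{r(u-h)}\epsilon^{hu-h^2}A_{h,u},\qquad
B\mapsto\sum_g\xi^{2rg}\epsilon^{g^2}B_g,\qquad
Z_h\mapsto\sum_v\xi^{-r(v+h)}\epsilon^{-hv}Z_{h,v},
$$
where $u,g,v\in\{1,\dots,M\}$. Only terms with $u-v+2(g-h)=0$ survive, and their power of $\epsilon$ is $(g-h)^2$. At $\epsilon=0$ we obtain $\sum_{h,u}T_h(A_{h,u},B_h,Z_{h,u})$, a direct sum of $M$ copies of $\langle Ma^k,a^k,a^kc^{2k}\rangle$.

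Identifying their left matrices gives $\langle Ma^k,a^k,Ma^kc^{2k}\rangle$, with border rank at most $Q(2ac)^{2k}$. This is $O(\sqrt k)$ times its number of outputs. Border rank bounds the exponent [8], and rectangular exponents are homogeneous and continuous. Letting $k\to\infty$, the product $\langle q,q^{\log a/\log4a},q^\kappa\rangle$ therefore has exponent $1+\kappa$, where $\kappa=\log(4ac^2)/\log4a$.

Choose $a$ with $\log a/\log 4a\ge1-\sigma$. Larger $q''$ is handled by splitting the columns into blocks. ∎

*Proof (for Lemma 6.2).* Put $\eta=\theta/8$ and $\rho=4^{-1/\eta}$. Choose an integer $a$ so large that $b=\lfloor\rho a/2\rfloor\ge a^{1-\sigma}$ and $a^{\theta/2}\ge4$. Put $c=a^{ab}$.

*Base identity.* Let $A$ be $a\times b$ and let $B$ be $b\times c$. Index the columns of $B$ by the $a\times b$ matrices $w$ with entries in a fixed set of $a$ field elements. Put $\phi(w)=\sum A_{ij}w_{ij}$. Let $\ell_{ij}(w)$ be the line of $a$ points that agree with $w$ outside coordinate $(i,j)$. On this line, $\phi(w')-\phi(w)=A_{ij}(w'_{ij}-w_{ij})$. Hence
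$$
(AB)_{i,w}=\phi(w)\sum_j{\sum_{w'}}'\frac{B_{j,w'}}{w'_{ij}-w_{ij}}
-\sum_j{\sum_{w'}}'\frac{\phi(w')B_{j,w'}}{w'_{ij}-w_{ij}}
+\sum_jA_{ij}\sum_{w'\in\ell_{ij}(w)}B_{j,w'},
$$
where the primed sums range over $\ell_{ij}(w)\setminus\{w\}$.

The first term is a single product, *private* to the output $(i,w)$. The other terms use *shared* products. There are $bc$ of the form $\phi(w')B_{j,w'}$, and $ab\cdot c/a=bc$ of the form $A_{ij}$ times a line sum. Each output uses $ab$ shared products, and each linear form in $A$ or in $B$ has at most $ab$ terms.

*Tensor power.* The $k$-th power of this identity multiplies an $a^k\times b^k$ matrix $A$ by a $b^k\times c^k$ matrix $B$. For $K\subseteq\{1,\dots,k\}$, let $P_K$ be the array of products that are shared on the axes in $K$ and private on the others. It is the entrywise product of two arrays, obtained by encoding $A$ and $B$ along each axis. Then $AB=\sum_K\Gamma_KP_K$, where $\Gamma_K$ decodes the shared products along the axes in $K$ and is the identity elsewhere.

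Call an axis *short* if its length is at most $\rho ac$. The input axes, of lengths $ab$ and $bc$, are short. So are the shared axes, of length $2bc$. No axis is longer than $ac$. Put $h=\lceil\eta k\rceil$. An array with $h$ short axes has at most $4^{-k}(ac)^k$ entries.

- If $|K|\ge h$, compute $P_K$ and decode all but $h$ of the axes in $K$.
- If $|K|<h$, encode $A$ and $B$ along all but $h$ axes.

Every intermediate array has at least $h$ short axes. So the total cost is $O(k2^{-k}(ac)^k)=O(a^{(1-\nu)k}c^k)$ for some $\nu>0$.

Now consider one entry of $\Gamma_KP_K$. If $|K|\ge h$, it is a combination of at most $(ab)^h$ stored values. If $|K|<h$, it is a combination of at most $(ab)^h$ products, and each factor of these is a combination of at most $(ab)^h$ stored values. An entry of $AB$ therefore costs $O(k2^k(ab)^{2h})=O(4^ka^{4\eta k})=O(a^{\theta k})$.

For general dimensions, take the least $k$ with $a^k\ge q$, so that $b^k\ge q'$. Pad with zeros and split the columns into blocks of $c^k=O(q^{ab})$. Thus $\kappa=ab+1$ suffices. ∎

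*Proof (for Lemma 6.3).* Write each factor as a permutation matrix times a lower triangular matrix times an upper triangular matrix. The Kronecker product becomes $\mathcal P\mathcal L\mathcal U$, where $\mathcal P,\mathcal L,\mathcal U$ are the Kronecker products of the respective parts. Let $J$ be the diagonal projector onto the indices $e$ with $\big||e|-k(C-1)/2\big|<\eta k$. Put $S=\mathcal P(J\mathcal LJ)(J\mathcal UJ)$.

If entry $(e,e')$ of $J\mathcal LJ$ is non-zero, then $e-e'$ is a non-negative vector with sum less than $2\eta k$. There are at most $\binom{k+\lfloor2\eta k\rfloor}{k}$ such vectors, which is at most $Q^{\alpha/2}$ for small enough $\eta$. The same bound holds for $J\mathcal UJ$, so $S$ is as sparse as required.

The difference $\mathcal{PLU}-S$ has rank at most $3\operatorname{rank}(1-J)$. By (4) this is at most $Q^{1-\nu}$ for some $\nu>0$. Gaussian elimination factors the difference as $UV$. ∎

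### A.4 Proofs for Inner Products

*Proof (for Lemma 6.5).* Let the polynomial have coefficients $f_e$. For $o\in\{0,\dots,C-1\}^{k'}$, put $\mathrm{act}(o)=\{\ell:o_\ell<s\}$. The coefficient of $w^o$ in the remainder is
$$
\sum_{J\subseteq\mathrm{act}(o)}f_{o+C\mathbf 1_J}\prod_{\ell\in J}p[\ell]^C .
$$
If $|\mathrm{act}(o)|\le\beta k'$, tabulate this for all values of $p$ on $\mathrm{act}(o)$. Since $2s\le C$, the cost is $\tilde O(C^{k'}(2s)^{\beta k'})=\tilde O(C^{(1+\beta)k'})$. The polynomial itself, which we keep, has at most $(2C)^{k'}\le C^{(1+\beta)k'}$ coefficients.

When $p$ is given, compute all the remaining coefficients directly. Since $s/C=C^{-\beta}$ and $C^{\beta^2}=8$, the total number of terms is at most
$$
\sum_{a>\beta k'}\binom{k'}a s^aC^{k'-a}2^a\le C^{k'}C^{-\beta^2k'}3^{k'}=(3C/8)^{k'}.
$$
∎

*Proof (for Lemma 6.6).* Let $z$ be thin along group $i$.

(a) Let $V$ act on group $i'$. Absorb into $V$ the factors of $K$ in that group. The other factors can be applied to $Vz$ afterwards, in time quasi-linear in its size, so it suffices to compute $Vz$. By decreasing $\nu$ and adding zero rows, assume that $\nu\le\sigma/2$ and that $V$ has $\lceil q^{1-\nu}\rceil$ rows.

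If $i'=i$, then for each given factorisation $AB$ we compute $(VA)B$. This product has at least $q^{1-\nu}$ rows and inner dimension at most $q^{1-\sigma}$.

If $i'\ne i$, fix the indices of the other $L-2$ groups. Let $A^vB^v$ be the factorisation at index $v$ of group $i'$. The required entries are
$$
\sum_{v,e}\big(V_{a,v}A^v_{u,e}\big)\,B^v_{e,y}.
$$
They form one matrix product, with at least $q^{2-\nu}$ rows $(u,a)$ and at most $q^{2-\sigma}$ inner indices $(v,e)$.

In both cases, the inner dimension is at most the number of rows raised to the power $1-\sigma/4$. There are at most $q^2$ rows and exactly $q^\kappa$ columns, so Lemma 6.1 applies by the choice of $\kappa$. The products have $O(Rq^{-\nu})$ outputs in all. With $\eta=\nu/4$ they cost $O(Rq^{-\nu/2})$ operations. Forming their left factors costs $O(q^{L+2})=O(R/q)$. Both costs are small.

(b) Divide each group into $1/\theta$ *parts* of $\theta k$ variables. Write $K=K_1\cdots K_u$, with one factor for each of the $u=L/\theta$ parts. Apply Lemma 6.3 with $\alpha=\theta/L$ to obtain $K_b=S_b+U'_bV'_b$. Any product of distinct $S_b$ has at most $N^{\theta/L}=q^\theta$ non-zero entries in each row. Telescoping gives
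$$
Kz=S_1\cdots S_u\,z+\sum_{b=1}^uS_1\cdots S_{b-1}U'_b\,\big(V'_bK_{b+1}\cdots K_u\,z\big).
$$

Extended by the identity to its whole group, $V'_b$ has at most $q^{1-\theta\nu}$ rows, with $\nu$ from Lemma 6.3. So by (a) the bracketed arrays can be written down at small cost. A row of $U'_b$ has at most $q^\theta$ entries, so an entry of each summand then costs $\tilde O(q^{2\theta})$.

For the first term, apply Lemma 6.2 to each of the $q^{L-1}$ factorisations that make up $z$. The total cost is small. An entry of $S_1\cdots S_uz$ needs at most $q^\theta$ entries of $z$, each costing $\tilde O(q^\theta)$. ∎

*Proof (for Theorem 6.1).*

*Preprocessing.* For each batch, compute the $X_j$ by interpolation on $P^{Lk}$. Compute $\widehat Z$ by evaluation and interpolation on a grid of side $2C$. Preprocess its $q^\kappa$ polynomials by Lemma 6.5. Then, for every group $i$ and each of the at most $q$ possible values of $p$ on that group:

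- store $V_iY_j$ for all $j$;
- reduce $\widehat Z$ in the variables of group $i$, apply $V_i$, and preprocess the resulting polynomials in the other $(L-1)k$ variables by Lemma 6.5.

Since $D\le q$ and $2^{Lk}\le N^\beta$, a batch costs $\tilde O(qRN^\beta)=\tilde O(N^{1+2\beta})$. There are $\lceil n/H\rceil=O(N^{7\beta})$ batches. The total is $\tilde O(N^{1+9\beta})=O(n^{1+\zeta})$.

*Selection.* We work in the batch of $h$ and prepare the three terms of (6) in turn.

*The term $Z$.* By Lemma 6.5, after the small cost $\tilde O(R(3/8)^{Lk})$, each entry of $Z$ is available in $\tilde O(1)$ time. The tables for group $i$ likewise give all of $V_iZ$ in $\tilde O(Rq^{-2\sigma})$ time.

*The term $E$.* Compute the arrays $B_{ij}=\Pi_{<i}V_iY_j$ from the stored $V_iY_j$. This takes $\tilde O(DRq^{-2\sigma})=\tilde O(Rq^{-\sigma})$ time. By (5), $E=\sum_{i,j}X_j\cdot U_iB_{ij}$.

We now express multiplication in $\mathcal R_p$ by entrywise products, written $\circ$. For $\lambda\ne0$, let $\mathcal E_\lambda$ evaluate a polynomial of degree less than $C$ in each variable on the grid $p+\lambda\mathbb F_C^{Lk}$. It is an invertible Kronecker product of matrices of order $C$. For two such polynomials $F$ and $G$, the polynomial $\mathcal E_\lambda^{-1}(\mathcal E_\lambda F\circ\mathcal E_\lambda G)$ is the remainder of their ordinary product modulo all the polynomials $t_\ell^C-\xi t_\ell$, where $\xi=\lambda^{C-1}$.

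The ordinary product has degree at most $2C-2$ in each variable, so each variable is reduced at most once. The remainder is thus a polynomial in $\xi$ of degree at most $Lk$, and its value at $\xi=0$ is the product in $\mathcal R_p$. Since $|\mathbb F|\ge n$, we can choose $Lk+1$ values of $\lambda$ with distinct $\xi$. Interpolation gives scalars $c_\lambda$ such that
$$
E=\sum_{i,\lambda}c_\lambda\,\mathcal E_\lambda^{-1}z_{i,\lambda},
\qquad
z_{i,\lambda}=\sum_j(\mathcal E_\lambda X_j)\circ(\mathcal E_\lambda U_iB_{ij}).
$$

Each $z_{i,\lambda}$ is thin along group $i$. To see this, split $\mathcal E_\lambda$ into $\mathcal E'$, acting on group $i$, and $\mathcal E''$, acting on the other groups. Fix indices $v$ on the other groups. The resulting matrix of $z_{i,\lambda}$ is
$$
\sum_j\Big[\operatorname{diag}\big((\mathcal E_\lambda X_j)(\cdot,v)\big)\,\mathcal E'U_i\Big]\cdot\Big[(\mathcal E''B_{ij})(\cdot,v,\cdot)\Big].
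$$
This is a product with inner dimension at most $Dq^{1-2\sigma}\le q^{1-\sigma}$. Over all $v$, the left factors cost $\tilde O(q^{L+1})$ and the right factors cost $\tilde O(Rq^{-\sigma})$. Both costs are small.

There are $O(\log n)$ pairs $(i,\lambda)$. By Lemma 6.6, at small cost we can write down $V_{i'}E$ for every group $i'$, and make each entry of $E$ available in $\tilde O(q^{2\theta})$ time.

*The last term.* Compute $V_iY^*=\sum_jx_h[j]\,V_iY_j$ in $\tilde O(Rq^{-\sigma})$ time. We already have $V_iZ$ and $V_iE$, so $\Pi_{<i}V_i(Y^*-Z+E)$ can be written down at small cost. Its image under $U_i$ is thin along group $i$, with $U_i$ as every left factor. Lemma 6.6(b), with $K$ the identity, makes its entries available in $\tilde O(q^{2\theta})$ time.

Selection consists of $O(\log n)$ steps of small cost, whose exponents depend only on $\zeta$. It therefore takes $O(n^{1-\delta})$ time for some $\delta>0$. Afterwards (6) gives any entry of $Y^*$ in time $\tilde O(q^{2\theta})=O(q^{\sigma/60})=O(n^{\gamma/60})$. ∎
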